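# Sharp bounds on the number of Sugeno integrals needed for monotonic classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nondecreasing classifier on finite ordered scales can be written as a maximum of Sugeno Utility Functionals (SUFs), that is, of Sugeno integrals of rescaled attributes. The known construction uses one SUF per decision rule, hence up to $(m+1)^n-1$ SUFs for $n$ attributes with $m+1$ values each. We determine how many are needed in the worst case. As $m+n\to\infty$, this number is asymptotic to the sum $M$ of the $m+n$ largest coefficients of $(1+z+\dots+z^{m-1})^{n-1}$. The upper bound holds for any number of classes, and polynomially many classes suffice to attain it. When $m$ or $n$ is fixed, two classes suffice. For aggregation functions on a single scale, the number is $\Theta(M)$ with absolute constants. We also show that finding a minimal SUF-cover of a rule-set is NP-hard, even approximately.

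*Keywords:* Monotonic classification, decision rules, Sugeno integral, SUF-cover, symmetric chain decomposition

## 1. Introduction

In monotonic classification, objects are rated on ordered scales and assigned to ordered classes, and improving a rating must never lower the class. Such a classifier can be described by selection rules, each of which guarantees a class to the objects that reach given thresholds [10]. Since the list of rules may be very long, one would like to replace it by a few closed formulas.

Sugeno integrals are natural candidates, because they use only minima and maxima. Composing one with a rescaling of each attribute gives a Sugeno Utility Functional (SUF) [8, 10]. A single SUF cannot express every classifier. However, Brabant, Couceiro, Dubois, Prade and Rico [4, Proposition 5], following [6], proved that every nondecreasing classifier that preserves the bottom and the top is a maximum of SUFs. Their proof uses one SUF per rule. They estimate experimentally how far this number can be reduced, and they leave the complexity of minimizing it unsettled. Related work is reviewed in the first section of the Appendix.

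In this paper we give a sharp quantitative form of their representation theorem. Suppose that each of the $n$ attributes takes $m+1\ge3$ values, and let $M$ be the sum of the $m+n$ largest coefficients of $(1+z+\dots+z^{m-1})^{n-1}$. Firstly, we prove that $(1+o(1))M$ SUFs always suffice and that some classifiers need that many, whatever the relative growth of $m$ and $n$. For fixed $m$ the answer is $(1+o(1))m^{n-1}$, which is exponentially smaller than the largest possible number of rules. Secondly, we prove that the minimal SUF-cover problem of [4] is NP-hard.

The paper is organized as follows. Section 2 describes the rules that one SUF can express. Section 3 states the main results. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 treats minimal SUF-covers. Three technical proofs are deferred to the Appendix. Table 1 lists the notation.

| | Symbols | Meaning |
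|---|---|---|
| Section 2.1 | $\mathbf X$, $L$ | descriptions, classes $\{0,\dots,\ell\}$ |
| | $m$, $s$ | least $m_i$, number of attributes with $m_i=m$ |
| | $N$ | worst-case number of SUFs |
| Section 2.2 | $P$ | descriptions with no zero component |
| | $t^1,\dots,t^\ell$ | profiles of a SUF |
| Section 2.3 | $Q$ | the product $m_2\cdots m_n$ |
| | $a(h)$, $W(k)$ | layer sizes, sum of the $k$ largest |
| Section 3 | $M$ | the number $W(m+n)$ |

Table 1: Main notation.

## 2. Rules and SUFs

We write $[k]=\{1,\dots,k\}$. A maximum over the empty set is $0$.

### 2.1. Classifiers and SUF-sets

Let $n\ge2$, $X_i=\{0,\dots,m_i\}$, $\mathbf X=X_1\times\dots\times X_n$ and $L=\{0,\dots,\ell\}$, with $\ell\ge1$. We number the attributes so that $1\le m_1\le\dots\le m_n$. We put $m=m_1$ and let $s$ be the number of attributes with $m_i=m$. The greatest element of $\mathbf X$ is denoted by $\top$. A *classifier* is a nondecreasing map $f:\mathbf X\to L$ with $f(0,\dots,0)=0$ and $f(\top)=\ell$.

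A *capacity* is a nondecreasing map $\mu:2^{[n]}\to L$ with $\mu(\emptyset)=0$ and $\mu([n])=\ell$. A *SUF* is a function
$$S(x)=\bigvee_{I\subseteq[n]}\Big(\mu(I)\wedge\bigwedge_{i\in I}\varphi_i(x_i)\Big),$$
where $\mu$ is a capacity and each $\varphi_i:X_i\to L$ is nondecreasing, with $\varphi_i(0)=0$ and $\varphi_i(m_i)=\ell$.

The *rank* of a classifier $f$ is the least number of SUFs whose maximum is $f$. We denote by $N=N(\mathbf X,L)$ the largest rank of a classifier from $\mathbf X$ to $L$.

A point $x$ is *critical* for $f$ if $f(x)>0$ and $f(y)<f(x)$ for all $y<x$. The rules $x\to f(x)$ with $x$ critical form the non-redundant rule-set of $f$. A SUF $S$ *captures* $x$ if $S\le f$ and $S(x)=f(x)$. Every point of positive class dominates a critical point of the same class. Hence the rank of $f$ is the least number of SUFs that together capture all its critical points.

### 2.2. The points captured by one SUF

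The *support* of $x$ is $\{i: x_i>0\}$, and its *height* is $|x|=\sum_i x_i$. We write $x_{-i}$ for $x$ with its $i$-th component deleted. A point has *type* $i\in[n]$ if $x_i$ is its only zero component.

Let $P=[m_1]\times\dots\times[m_n]$. For $t\in P$ and $A\subseteq[n]$, the point $t|_A$ agrees with $t$ on $A$ and is zero elsewhere. We call $t$ a *completion* of $t|_A$.

The *profiles* of a SUF are the points $t^1\le\dots\le t^\ell$ of $P$ given by $t_i^\delta=\min\{v:\varphi_i(v)\ge\delta\}$. The definition of $S$ gives the usual threshold form (see [1, 4]):
$$S(x)\ge\delta\iff\mu(\{i:x_i\ge t_i^\delta\})\ge\delta. \tag{1}$$

**Proposition 1.** *If $S$ captures a critical point $x$ with support $A$, then $x=t^{f(x)}|_A$ and $f(t^1|_A)>0$.*

*Proof.* Let $\delta=f(x)$, $I=\{i:x_i\ge t_i^\delta\}$ and $y=t^\delta|_I\le x$. By (1), $\mu(I)\ge\delta$, and so $f(y)\ge S(y)\ge\delta$. Since $x$ is critical, $y=x$ and $I=A$. As $\mu(A)\ge1$, (1) also gives $f(t^1|_A)\ge S(t^1|_A)\ge1$. □

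Our upper bounds use only two kinds of SUFs. Both are close to the translation of rules into SUFs in [4, Section 4.3].

**Proposition 2.** *Let $f$ be a classifier.*

*(a) For each $t\in P$, a single SUF captures all points that have $t$ as a completion.*

*(b) If $C$ is a chain of points with the same nonempty support $A$, then a single SUF captures all points of $C$.*

*Proof.* In both parts we set $\mu([n])=\ell$ and $\varphi_i(m_i)=\ell$, and specify the other values. It is enough to check $S(x)\le f(x)$ for $x\ne\top$.

(a) Let $\mu(I)=f(t|_I)$. Let $\varphi_i(v)=0$ for $v<t_i$, and $\varphi_i(v)=f(t)$ for $t_i\le v<m_i$. For $x\ne\top$, the term of $S(x)$ indexed by $I$ vanishes unless $x\ge t|_I$, and it is at most $f(t|_I)$. Thus $S\le f$. At $x=t|_I$ this term equals $f(t|_I)$.

(b) Let $\delta^*=\max_{c\in C}f(c)$. Let $\mu(I)=\delta^*$ if $I\supseteq A$, and $\mu(I)=0$ otherwise. For $v<m_i$, let $\varphi_i(v)=\max\{f(c):c\in C,\ c_i\le v\}$ if $i\in A$, and $\varphi_i(v)=0$ otherwise. Then $S(c)\ge f(c)$ for $c\in C$.

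Suppose that $x\ne\top$ and $S(x)=\delta>0$. Then $\delta\le\delta^*$, and $\varphi_i(x_i)\ge\delta$ for all $i\in A$. Let $c$ be the least element of $C$ with $f(c)\ge\delta$. Since $C$ is a chain, $x_i\ge c_i$ for all $i\in A$. Hence $f(x)\ge f(c)\ge\delta$. □

### 2.3. Counting points by height

Let $Q=m_2\cdots m_n$. For $h\in\mathbb Z$, let $a(h)$ be the number of points of height $h$ in $[m_2]\times\dots\times[m_n]$. Let $W(k)$ be the sum of the $k$ largest numbers $a(h)$.

Every finite product of chains can be partitioned into *symmetric chains*, that is, chains whose heights are consecutive and symmetric about the mean height [5]. Hence the $k$ largest values of $a$ are attained at $k$ consecutive central heights. Moreover, for any such partition $\mathcal C$ of $[m_2]\times\dots\times[m_n]$,
$$W(k)=\sum_{C\in\mathcal C}\min\{k,|C|\},\qquad\text{so that } W(k)/k \text{ is nonincreasing}. \tag{2}$$
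The layer of height $h$ in $P$ has $\sum_{j=1}^m a(h-j)$ points. Thus the largest layer of $P$ has $W(m)$ points, and $P$ can be partitioned into $W(m)$ chains.

We need the classical local limit theorem in a form that is uniform in $m$. A proof is included in the Appendix. As usual, $\operatorname{erf}(z)=\frac2{\sqrt\pi}\int_0^ze^{-u^2}du$.

**Proposition 3.** *Let $m_1=\dots=m_n=m\ge2$, $\bar h=(n-1)(m+1)/2$ and $\sigma^2=(n-1)(m^2-1)/12$. As $n\to\infty$, uniformly in $m$, $h$ and $k\ge1$,*
$$a(h)=\frac{m^{n-1}}{\sigma\sqrt{2\pi}}\Big(e^{-(h-\bar h)^2/2\sigma^2}+o(1)\Big),\qquad W(k)=(1+o(1))\,m^{n-1}\operatorname{erf}\Big(\frac{k}{\sqrt8\,\sigma}\Big).$$
*In particular, for large $n$ and with absolute constants,*
$$W(k)=\Theta\Big(m^{n-1}\min\Big\{1,\frac{k}{m\sqrt n}\Big\}\Big). \tag{3}$$

## 3. The worst-case size of SUF-sets

We begin with arbitrary domains. The next theorem gives two bounds and shows that each of them can be asymptotically exact.

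**Theorem 4.** *For all $\mathbf X$ and $L$,*
$$W(m)\le N\le W(m)+Q. \tag{4}$$
*Moreover, the following statements hold uniformly in $L$.*

*(a) If $n$ is fixed and $m\to\infty$, then $N=(1+o(1))W(m)$.*

*(b) If $m\ge2$ and $(m_1^2+\dots+m_n^2)^{1/2}\ln m=o(s)$, then $W(m)=o(Q)$ and $N=(1+o(1))Q$.*

Our main result describes the whole transition between these two behaviors when the domains have equal size.

**Theorem 5.** *Let $m_1=\dots=m_n=m\ge2$ and $M=W(m+n)$.*

*(a) As $m+n\to\infty$, we have $N\le(1+o(1))M$, uniformly in $\ell$.*

*(b) If $\ell\ge mn(n+1)$, then $N=(1+o(1))M$ as $m+n\to\infty$. The same holds for every $\ell\ge1$ if $m\ln m=o(\sqrt n)$ or if $n=o(m)$.*

*(c) For all $n,m,\ell$, we have $N\ge M/(4\lceil\log_2m\rceil+12)$. For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that $N\ge c_\varepsilon M$ whenever $\ell\ge m^\varepsilon$ or $m\ge n^{1/2+\varepsilon}$.*

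Proposition 3 gives the values of $M$ shown in Table 2.

| Size of the scales | Asymptotic value of $M$ |
|---|---|
| $m=o(\sqrt n)$ | $m^{n-1}$ |
| $m\sim\lambda\sqrt n$ | $\operatorname{erf}\big(\sqrt{3/2}\,/\lambda\big)\,m^{n-1}$ |
| $\sqrt n=o(m)$ | $\sqrt{6/(\pi n)}\,(m+n)\,m^{n-2}$ |

Table 2: The number $M$ as $n\to\infty$.

**Corollary 6.** *For aggregation functions $L^n\to L$ with $|L|=m+1\ge3$, we have, with absolute constants,*
$$N=\Theta(M)=\Theta\Big(m^{n-1}\min\Big\{1,\frac{m+n}{m\sqrt n}\Big\}\Big).$$

*Proof.* The first estimate follows from Theorem 5(a) and from Theorem 5(c) with $\varepsilon=1$. The second follows from (3) for large $n$, and from $m^{n-1}/n\le W(m)\le M\le m^{n-1}$ for bounded $n$. □

**Remark 1.** Reversing all orders maps SUFs to SUFs. The same bounds therefore hold for minima of SUFs, which correspond to rejection rules.

## 4. From rule-sets to small SUF-sets

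### 4.1. Arbitrary domains

*Proof of the upper bounds in Theorem 4.* By Proposition 2(b), $W(m)$ SUFs capture all points of $P$. Every other point has a completion in
$$T=\{t\in P:\ |t|\equiv0\pmod m\},$$
because a zero component may be replaced by any value in $[m]$. Since $|T|=Q$, Proposition 2(a) gives the upper bound in (4).

For (a), let $\emptyset\ne A\subsetneq[n]$. The points with support $A$ form a box, which we partition into chains parallel to its longest side. The number of these chains is
$$\frac{|P|}{\max_{i\in A}m_i\cdot\prod_{i\notin A}m_i}\le\frac{|P|}{m\,m_n}.$$
As $P$ has at most $nm_n$ layers, $W(m)\ge|P|/(nm_n)$. Proposition 2(b) now gives $N\le(1+n2^n/m)W(m)$.

In (b), the hypothesis forces $s\to\infty$. Fix the components of index greater than $s$, and apply (3) with $k=1$ and with $s$ in place of $n$. Summing over the fixed components gives $W(1)=O(Q/(m\sqrt s))$. Hence $W(m)\le mW(1)=o(Q)$, and (4) gives $N\le(1+o(1))Q$. □

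### 4.2. Domains of equal size

From now on in this section, all $m_i$ equal $m\ge2$. The main difficulty lies in the points with exactly one zero. A chain $C$ of $[m]^{n-1}$ gives $n$ chains of such points, one of each type, and Proposition 2(b) captures them with $n$ SUFs. When $C$ is short, we would rather spend about $|C|$ completions, each serving all $n$ types. For this, membership in a short chain must be nearly independent of which component was deleted. The bracketing decomposition of Greene and Kleitman [11] has this property, as we show in the Appendix.

**Proposition 7.** *The grids $[m]^d$, $d\ge1$, have symmetric chain partitions with the following property. If $\Lambda(u)$ denotes the size of the chain containing $u$, then*
$$|\Lambda(t)-\Lambda(t_{-i})|<m\qquad\text{for all } t\in[m]^n \text{ and } i\in[n].$$

**Proposition 8.** *Let $\Delta=m^{n-2}(1+2\ln n)$. For every integer $J\ge1$,*
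$$N\le W(m)+nW(1)+\Delta, \tag{5}$$
$$N\le W(m)+(1+1/J)\,W(n+2mJ)+\Delta. \tag{6}$$

*Proof.* As before, $W(m)$ SUFs capture the points with no zero.

*At least two zeros.* A *plane* is a subset of $P$ obtained by fixing all but two components. There are $\binom n2m^{n-2}$ planes, each with $m^2$ points. Select the points of $P$ independently with probability $\min\{1,2\ln n/m^2\}$, and then add one point from each plane that was missed. A plane is missed with probability at most $n^{-2}$. Hence some set of at most $\Delta$ points meets all planes. This set contains a completion of every point with at least two zeros, and Proposition 2(a) applies.

*Exactly one zero.* Let $\mathcal C$ be the partition of $[m]^{n-1}$ given by Proposition 7. It has $W(1)$ chains. Using one SUF for each chain and each type proves (5).

For (6), fix an integer $k\ge n$ and use these SUFs only for the chains with $|C|>k$. A remaining point $x$ of type $i$ satisfies $\Lambda(x_{-i})\le k$. By Proposition 7, its completion in $T$ belongs to
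$$T_k=\{t\in T:\ \Lambda(t)\le k+m\}.$$
The map $t\mapsto t_{-1}$ is injective on $T$, and $\Lambda(t_{-1})\le k+2m$ for $t\in T_k$. Therefore $|T_k|\le\sum_{|C|\le k+2m}|C|$. By Proposition 2 and (2), the number of SUFs needed for the points with exactly one zero is at most
$$n\cdot\#\{C:|C|>k\}+\sum_{|C|\le k+2m}|C|\ \le\ W(k)+\sum_{k<|C|\le k+2m}|C|.$$
Let $k$ run through $n+2mj$ for $0\le j<J$. The last sums involve disjoint families of chains, so by (2) their total is at most $W(n+2mJ)$. One of them is therefore at most $W(n+2mJ)/J$. This proves (6). □

*Proof of Theorem 5(a).* By passing to subsequences, it suffices to treat four cases. In the last three, $n\to\infty$.

1. *$n$ is fixed.* Theorem 4(a) applies, and $W(m)\le M$.

2. *$m\le n^{1/4}$.* Proposition 3 gives $M\sim m^{n-1}$ and $W(m)=o(M)$. We conclude by (4).

In the two remaining cases, (3) gives $\Delta/M=O(\ln n/\min\{m,\sqrt n\})=o(1)$.

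3. *$n^{1/4}<m\le n^{3/4}$.* By (3), $W(m)/M=O(n^{-1/4})$. Take $J=\lceil\sqrt{n/m}\,\rceil$, so that $J\to\infty$ and $mJ=o(n)$. By (2), $W(n+2mJ)\le(1+o(1))M$. We conclude by (6).

4. *$m>n^{3/4}$.* Now $m+n=o(\sigma)$, so $M\sim(m+n)W(1)$ by Proposition 3. Since $W(m)\le mW(1)$, we conclude by (5). □

## 5. Rule-sets that require many SUFs

Give class $\ell$ to the points that dominate some point of a fixed largest layer of $P$, and class $0$ to the others. The $W(m)$ points of this layer are critical. By Proposition 1, a SUF captures at most one of them. With (2), this gives
$$N\ge W(m)\ge\frac{m}{m+n}\,W(m+n). \tag{7}$$
This is the staircase of [4, Example 1] in higher dimension. It completes the proofs of (4), of Theorem 4(a), and of the case $n=o(m)$ of Theorem 5(b). The stronger bounds below come from rules in which exactly one attribute is inactive.

### 5.1. An extremal classifier

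**Proposition 9.** *Let $m_1=\dots=m_n=m$ and $\ell\ge mn(n+1)$. For every set $B$ of $H\ge1$ consecutive integers,*
$$N\ge\frac1{H+m-1}\sum_{c\in B}\ \sum_{j=1}^{m+n}a(c-j).$$

*Proof.* Let $\tau(x)=i$ if $x$ has type $i$, and $\tau(x)=n+1$ if $x\in P$. Let $f(\top)=\ell$, and let $f(x)=0$ if $x$ has at least two zeros. For all other points, let
$$f(x)=(\tau(x)-1)\,mn+|x|.$$
Suppose that $y<x$ and that $y$ has at most one zero. Then $\tau(x)\in\{\tau(y),n+1\}$ and $|y|<|x|$, so $0<f(y)<f(x)$. Hence $f$ is a classifier, and its critical points are the points with at most one zero. These points satisfy $1\le|x|\le mn$. Consequently, for critical $x$ and $y$, the inequality $f(x)\le f(y)$ implies $\tau(x)\le\tau(y)$.

Fix a SUF $S\le f$. For each critical point $x$ that it captures, put
$$\rho(x)=\tau(x)+|t^{f(x)}|.$$
We claim that $\rho$ is injective. If $f(x)\le f(y)$, then $\tau(x)\le\tau(y)$ and $t^{f(x)}\le t^{f(y)}$. So $\rho(x)=\rho(y)$ forces equal supports and equal profiles, and Proposition 1 gives $x=y$.

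Now put $\omega(x)=\min\{\tau(x),n\}+|x|$, which does not depend on $S$. By Proposition 1, the difference $\rho(x)-\omega(x)$ equals $t_i^{f(x)}$ if $x$ has type $i$, and equals $1$ if $x\in P$. In both cases it lies in $[m]$. Thus $S$ captures at most $H+m-1$ critical points with $\omega(x)\in B$.

Finally, the number of critical points with $\omega(x)=c$ is
$$\sum_{i=1}^na(c-i)+\sum_{j=1}^ma(c-n-j)=\sum_{j=1}^{m+n}a(c-j).$$
Summing over $c\in B$ gives the result. □

*Proof of Theorem 5(b) for $\ell\ge mn(n+1)$.* For fixed $n$ we use (7), so assume that $n\to\infty$.

If $m\le n^{3/4}$, take $H=\lceil\sqrt{mn}\,\rceil$. Then $m=o(H)$ and $H=o(n)$. The $H$ inner sums of Proposition 9 have $m+n-H+1$ consecutive heights in common, and we choose $B$ so that these heights are central. By (2),
$$N\ge\frac{H}{H+m-1}\,W(m+n-H+1)\ge(1-o(1))M.$$

If $m>n^{3/4}$, take $H=\lceil mn^{1/4}\rceil$ and let $B$ contain $\lfloor\bar h\rfloor$. Then $m=o(H)$ and $H+m+n=o(\sigma)$. By Proposition 3, every term $a(c-j)$ equals $(1-o(1))W(1)$. Hence $N\ge(1-o(1))(m+n)W(1)\ge(1-o(1))M$. □

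**Example 1.** *Take ten attributes with three values each, and $\ell\ge220$. A strictly increasing classifier has $3^{10}-1=59048$ non-redundant rules. By (4), no classifier needs more than $252+512=764$ SUFs. Proposition 9, with $H=9$ and $B$ central, gives*
$$N\ge\frac{3\cdot512+2\,(511+502+466)}{10},$$
*so some classifier needs at least $450$. Here $M=512$.* □

### 5.2. Handling few classes

The previous classifier reserves a separate range of classes for each type. With few classes this is impossible, and we separate the types by placing their rules at random heights. The proof of the resulting bound is given in the Appendix.

**Proposition 10.** *Let the domains be arbitrary. Let $g,H,K,p,q$ be positive integers with $gH\le\ell$ and $H\le K$, and put $\beta=\min\{1,(2H-1)/K\}$. Let $Z$ and $Z'$ be binomial variables with parameters $(s,\beta)$ and $(s,\beta/g)$, and put*
$$\eta=m\big(\Pr(Z\ge p)+g\Pr(Z'\ge q)\big).$$
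*Then*
$$N\ge(1-\eta)\,\frac{sH\,W(K-H+1)}{K\,\big(p+3q(H-1)\big)}.$$

We use two standard bounds for a binomial variable $Z$ of mean $\nu$. The first is $\Pr(Z\ge p)\le\nu^p/p!\le(e\nu/p)^p$. The second is Chernoff's bound $\Pr(Z\ge(1+\varepsilon)\nu)\le e^{-\varepsilon^2\nu/3}$, valid for $0<\varepsilon\le1$.

*Proof of the lower bound in Theorem 4(b).* Let $V=(\sum_im_i^2)^{1/2}$. By hypothesis, we can choose $K$ with $V=o(K)$ and $K\ln m=o(s)$. Fix $0<\varepsilon\le1$, and take $g=H=1$ and $p=q=\lceil(1+\varepsilon)s/K\rceil$. Then $s/K\to\infty$, and $\eta\le2m\,e^{-\varepsilon^2s/(3K)}\to0$.

The height of a uniform point of $[m_2]\times\dots\times[m_n]$ has variance at most $V^2$. Chebyshev's inequality therefore gives $W(K)=(1-o(1))Q$. By Proposition 10, $N\ge(1-o(1))Q/(1+\varepsilon)$, and $\varepsilon$ is arbitrary. □

For equal domains, the hypothesis of Theorem 4(b) reads $m\ln m=o(\sqrt n)$. Since $Q\ge M$, the proof of Theorem 5(b) is now complete.

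*Proof of Theorem 5(c).* If $m\ge n$, then (7) gives $N\ge M/2$. Assume that $m<n$, so that $W(n)\ge M/2$ by (2).

Take $g=H=1$, $K=n$ and $p=q=\lceil\log_2m\rceil+3$. Then $Z$ has mean $1$, and $\eta\le2m/p!\le2m\cdot2^{1-p}\le1/2$. Thus $N\ge W(n)/(2p)\ge M/(4p)$, which is the first claim. In view of this claim, we may assume below that $m$, and hence $n$, is large in terms of $\varepsilon$.

Suppose that $\ell\ge m^\varepsilon$. Take
$$H=\lceil\log_2m\rceil,\quad g=\lceil m^{\varepsilon/2}\rceil,\quad K=n+H-1,\quad p=12H,\quad q=2+\lceil8/\varepsilon\rceil.$$
For large $m$ we have $gH\le\ell$, $2H\le\sqrt g$ and $K\le2n$. The mean of $Z$ is at most $2H$, so
$$\Pr(Z\ge p)\le2^{-12H}\le m^{-12},\qquad g\Pr(Z'\ge q)\le g(2H/g)^q\le g^{1-q/2}\le m^{-2}.$$
Hence $\eta\le1/2$, and $N\ge W(n)/(48+12q)$.

Suppose finally that $m\ge n^{1/2+\varepsilon}$. Take $g=H=1$, $K=\lceil m\sqrt n\,\rceil$ and $p=q=\lceil3/\varepsilon\rceil$. The mean of $Z$ is at most $n^{-\varepsilon}\le m^{-\varepsilon}$, so $\eta\le2m^{-2}\le1/2$. Hence $N\ge nW(K)/(2pK)$. By (3), $W(K)/K=\Theta(W(1))$, and $nW(1)\ge W(n)\ge M/2$. □

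## 6. The complexity of minimizing SUF-covers

In [4], a SUF $\mathbb{SUF}(R')\ge f_{R'}$ is associated with each non-redundant rule-set $R'$, where $f_{R'}$ is the function that $R'$ specifies. A *SUF-cover* of $R$ is a family of subsets $R'$ with union $R$ such that each satisfies $\mathbb{SUF}(R')\le f_R$. Covering by single rules approximates the minimum within a factor $|R|$. The next result shows that no efficient algorithm does much better, unless P = NP.

**Proposition 11.** *It is NP-hard to decide whether a rule-set $R$ has a SUF-cover of size at most $3$. For each $\varepsilon>0$, it is NP-hard to approximate the minimal size within a factor $|R|^{1-\varepsilon}$. Both statements hold for two classes and three-valued attributes, and they also hold for the rank of $f_R$.*

*Proof.* Let $G$ be a graph, with its edges oriented arbitrarily. Take $L=\{0,1\}$, and one attribute with domain $\{0,1,2\}$ for each vertex and each edge. For a vertex $v$, let $x^v$ equal $1$ on $v$ and on the edges leaving $v$, equal $2$ on the edges entering $v$, and equal $0$ elsewhere. Let $R$ consist of the rules $x^v\to1$. The points $x^v$ are pairwise incomparable, so they are the critical points of $f_R$.

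If $u$ and $v$ are adjacent, then $x^u$ and $x^v$ have no common completion. By Proposition 1, no SUF captures both.

Conversely, let $R'$ be the set of rules of a nonempty independent set of $G$. These rules have disjoint supports. Then $\mathbb{SUF}(R')$ gives each attribute used by $R'$ its unique threshold, and gives capacity $1$ exactly to the sets containing one of these supports. Hence $\mathbb{SUF}(R')=f_{R'}\le f_R$.

Thus the rank of $f_R$ and the minimal size of a SUF-cover both equal the chromatic number of $G$. Deciding $3$-colorability is NP-hard [9], and so is approximating the chromatic number of a graph with $k$ vertices within $k^{1-\varepsilon}$ [13]. □

## 7. Conclusion

For $n$ attributes with $m+1$ values and an unrestricted number of classes, we have shown that the worst-case number of SUFs is asymptotic to $W(m+n)$. Compared with one SUF per rule, the saving is exponential in $n$ on fixed scales. Nevertheless, exponentially many SUFs can be necessary, even with two classes. The worst case is governed by the rules with at most one inactive attribute.

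Some questions remain for few classes. When $\ell<mn(n+1)$, we have obtained the leading constant only if $m\ln m=o(\sqrt n)$ or $n=o(m)$. We have determined the order of magnitude except when both $m=n^{1/2+o(1)}$ and $\ell=m^{o(1)}$, where our bounds differ by a factor $O(\log m)$. For unequal domains, the transition between the two cases of Theorem 4 also remains to be described.

## Appendix

### 1. Overview of related work

Greco, Matarazzo and Słowiński [10] related monotonic classifiers to decision rules, and Sugeno integrals to rules with a single threshold. Couceiro and Waldhauser [8] characterized the functions that are a single SUF. The threshold form (1) corresponds to the noncompensatory sorting model of Bouyssou and Marchant [1]. Maxima of SUFs come from [6] and [4], which are the works closest to ours. We know of no earlier asymptotic determination of the number of SUFs required.

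Bouyssou, Marchant and Pirlot [2] proved a related representation theorem for sorting models with several limiting profiles. In [3] they study maximum antichains in products of chains, whose size is the largest number of non-redundant rules with two classes. That count does not reflect the ability of one SUF to express rules of different supports and classes. Couceiro, Maróti, Waldhauser and Zádori [7] proved NP-completeness for interpolating partial data by a single lattice-based utility model. Proposition 11 concerns the number of SUFs for a completely specified classifier.

Symmetric chains [5], their description by brackets [11], the checksum set $T$ and the random selection with alteration in Proposition 8 are standard tools. Sharp estimates of $W(1)$ were given by Mattner and Roos [12].

### 2. Proof of Proposition 3

We follow the usual Fourier argument. Let $d=n-1\ge2$. Let $Y$ be a uniform variable on $[m]$ minus its mean. Its variance is $v=(m^2-1)/12$, and its characteristic function is
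$$\psi(\theta)=\mathbb E\cos(\theta Y)=\frac{\sin(m\theta/2)}{m\sin(\theta/2)}.$$
We first show that
$$\psi(\theta)^2\le(1+2v\theta^2/\pi^2)^{-1}\qquad\text{for }|\theta|\le\pi. \tag{8}$$
If $m|\theta|\le2\pi$, then $|\theta Y|\le\pi$. The inequality $\cos y\le1-2y^2/\pi^2$ on $[-\pi,\pi]$ gives $0\le\psi(\theta)\le1-2v\theta^2/\pi^2$, which implies (8). If $m|\theta|>2\pi$, then $\psi(\theta)^2\le\pi^2/(m\theta)^2$ and $(m\theta/\pi)^2\ge1+\frac34(m\theta/\pi)^2$, which again implies (8).

With $z=(h-\bar h)/\sigma$, Fourier inversion gives
$$\frac{\sigma\,a(h)}{m^d}=\frac1{2\pi}\int_{-\pi\sigma}^{\pi\sigma}\psi(u/\sigma)^d\cos(zu)\,du.$$
By (8) and Bernoulli's inequality, $|\psi(u/\sigma)|^d\le(1+u^2/\pi^2)^{-1}$ on this range. Since $Y^2\le3v$, we have $\psi(u/\sigma)=1-u^2/(2d)+O(u^4/d^2)$ with an absolute constant.

Consider any sequence of pairs $(d,m)$ with $d\to\infty$. By dominated convergence, $\psi(u/\sigma)^d\,\mathbf 1_{|u|\le\pi\sigma}$ tends to $e^{-u^2/2}$ in $L^1(\mathbb R)$. This proves the estimate for $a(h)$, uniformly in $m$ and $h$.

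Fix $b>0$. For $k\le b\sigma$, the Gaussian factor is bounded away from zero on the $k$ central heights. Summing over them gives a Riemann sum of mesh $1/\sigma$, and hence the estimate for $W(k)$ with relative error $o(1)$. For $k>b\sigma$, both $W(k)/m^d$ and $\operatorname{erf}(k/(\sqrt8\sigma))$ lie between $\operatorname{erf}(b/\sqrt8)-o(1)$ and $1$. Letting $b\to\infty$ completes the proof. □

### 3. Proof of Proposition 7

Encode $u\in[m]^d$ by a word with $d$ blocks. Block $j$ consists of $u_j-1$ closing brackets followed by $m-u_j$ opening brackets. Match the brackets in the usual way, and let $\kappa(u)$ be the number of matched pairs. Every unmatched closing bracket precedes every unmatched opening bracket.

The first unmatched opening bracket is the first opening bracket of its block. The last unmatched closing bracket is the last closing bracket of its block. Reversing either of them therefore changes one component of $u$ by $1$, and it leaves the matched pairs unchanged. Hence the points with the same matched pairs as $u$ form a chain with heights $d+\kappa(u),\dots,dm-\kappa(u)$. These chains are symmetric and partition $[m]^d$, and
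$$\Lambda(u)=1+d(m-1)-2\kappa(u).$$

Call *admissible* any pair formed by an opening bracket and a later closing bracket. We claim that $\kappa(u)$ is the largest number of disjoint admissible pairs. Cut the word just after its last unmatched closing bracket, or at its start if there is none. Mark the opening brackets before the cut and the closing brackets after it. All marked brackets are matched, and no matched pair crosses the cut. So exactly $\kappa(u)$ brackets are marked. Every admissible pair contains a marked bracket, which proves the claim.

The word of $t_{-i}$ is obtained from that of $t$ by deleting $m-1$ brackets. By the claim, $0\le\kappa(t)-\kappa(t_{-i})\le m-1$. Therefore
$$|\Lambda(t)-\Lambda(t_{-i})|=\big|\,m-1-2\big(\kappa(t)-\kappa(t_{-i})\big)\big|\le m-1.\qquad\square$$

### 4. Proof of Proposition 10

*The classifier.* For each $i\in[s]$, take an integer $b_i$ and a *group* $\gamma_i\in\{0,\dots,g-1\}$, to be chosen later. Let $E$ be the set of points $x$ of some type $i\in[s]$ with $0\le|x|-b_i<H$. Let $f$ be the classifier specified by the rule $\top\to\ell$ and the rules
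$$x\to\gamma_iH+|x|-b_i+1\qquad(x\in E\text{ of type }i).$$
A point of type $i$ dominates no point of another type. Hence each $x\in E$ is critical, and its class is the one given by its own rule. For type $i$, this class lies in $\{\gamma_iH+1,\dots,\gamma_iH+H\}$. Also, every point of type $i\in[s]$ with positive class has height at least $b_i$.

For $t\in P$, let
$$D(t)=\{j\in[s]:\ 0\le|t_{-j}|-b_j\le2H-2\}.$$
Call $t$ *crowded* if $|D(t)|>p$, or if more than $q$ members of $D(t)$ have the same group. Call $x\in E$ *good* if none of its $m$ completions is crowded.

*The number of points captured by one SUF.* Suppose that $S$ captures a good point $x$, of type $i$. Let $E_S$ be the set of all points of $E$ captured by $S$. We show that
$$|E_S|\le p+3q(H-1). \tag{9}$$
If $E_S$ contains a point of type $j$ and class $\delta$, then Proposition 1 gives
$$b_j\le|t^1_{-j}|\le|t^\delta_{-j}|\le b_j+H-1. \tag{10}$$
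Let $t$ be the completion of $x$ with $t_i=t_i^1$. Then $t\ge t^1$, and (10) for $x$ gives $|t|-|t^1|\le H-1$. Applying (10) again shows that every type occurring in $E_S$ belongs to $D(t)$. Since $t$ is not crowded, at most $p$ types occur, and at most $q$ of them have the same group.

For each type $j$ that occurs, let $e_j$ be the number of points of that type in $E_S$. By Proposition 1, these points have distinct profiles and distinct classes. In particular, $e_j\le H$. Call $\delta$ a *step for $j$* if $t^\delta\ne t^{\delta+1}$ and $f(y)\le\delta<f(z)$ for some $y,z\in E_S$ of type $j$. There are at least $e_j-1$ steps for $j$. Such a step determines $\gamma_j$, so each $\delta$ is a step for at most $q$ types.

Let $j'$ be the type of a point of highest class in $E_S$. If no other type occurs, then $|E_S|\le H$ and (9) holds. Otherwise, among the points of $E_S$ of other types, choose one of highest class $\delta''$, and let $j''$ be its type. Applying (10) to $j'$ and to $j''$, we get
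$$|t^{\delta''}|-|t^1|\le\big(|t^{\delta''}_{-j'}|-|t^1_{-j'}|\big)+\big(|t^{\delta''}_{-j''}|-|t^1_{-j''}|\big)\le2(H-1).$$
Thus the profile changes at most $2(H-1)$ times up to class $\delta''$. All steps for types other than $j'$ are among these changes, so $\sum_{j\ne j'}(e_j-1)\le2q(H-1)$. Together with $e_{j'}-1\le H-1$, this proves (9).

*The random choice.* Choose an integer $b$ such that $\sum_{h=b+H}^{b+K}a(h)=W(K-H+1)$. Draw each $b_i$ uniformly from $\{b+1,\dots,b+K\}$ and each $\gamma_i$ uniformly from $\{0,\dots,g-1\}$, all independently.

There are $sW(K-H+1)$ points with type in $[s]$ and height in $\{b+H,\dots,b+K\}$. Let $x$ be one of them, of type $i$. It belongs to $E$ with probability $H/K$, and this event depends only on $b_i$.

Condition on $b_i$ and $\gamma_i$, and fix a completion $t$ of $x$. If $t$ is crowded, then $D(t)\setminus\{i\}$ has at least $p$ members, or at least $q$ members in one group. The indices $j\ne i$ belong to $D(t)$ independently, each with probability at most $\beta$, and their groups are independent and uniform. Hence $t$ is crowded with probability at most $\Pr(Z\ge p)+g\Pr(Z'\ge q)$. By a union bound over the $m$ completions, $x$ is a good point of $E$ with probability at least $(1-\eta)H/K$.

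Some choice therefore produces at least $(1-\eta)sH\,W(K-H+1)/K$ good points. They are all critical, and by (9) one SUF captures at most $p+3q(H-1)$ of them. □

## References

[1] D. Bouyssou and T. Marchant. An axiomatic approach to noncompensatory sorting methods in MCDM, II: More than two categories. *European Journal of Operational Research*, 178(1):246–276, 2007.

[2] D. Bouyssou, T. Marchant, and M. Pirlot. A theoretical look at ELECTRE TRI-nB and related sorting models. arXiv:2008.09484, 2021.

[3] D. Bouyssou, T. Marchant, and M. Pirlot. The size of the maximum antichains in products of linear orders. *TOP*, 29:648–659, 2021.

[4] Q. Brabant, M. Couceiro, D. Dubois, H. Prade, and A. Rico. Learning rule sets and Sugeno integrals for monotonic classification problems. *Fuzzy Sets and Systems*, 401:4–37, 2020.

[5] N.G. de Bruijn, C. van Ebbenhorst Tengbergen, and D. Kruyswijk. On the set of divisors of a number. *Nieuw Archief voor Wiskunde (2)*, 23:191–193, 1951.

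[6] M. Couceiro, D. Dubois, H. Prade, and A. Rico. Enhancing the expressive power of Sugeno integrals for qualitative data analysis. In *Advances in Fuzzy Logic and Technology (Proc. EUSFLAT 2017)*, pages 534–547. Springer, 2017.

[7] M. Couceiro, M. Maróti, T. Waldhauser, and L. Zádori. Computing version spaces in the qualitative approach to multicriteria decision aid. *International Journal of Foundations of Computer Science*, 30(2):333–353, 2019.

[8] M. Couceiro and T. Waldhauser. Axiomatizations and factorizations of Sugeno utility functions. *International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems*, 19(4):635–658, 2011.

[9] M.R. Garey, D.S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1(3):237–267, 1976.

[10] S. Greco, B. Matarazzo, and R. Słowiński. Axiomatic characterization of a general utility function and its particular cases in terms of conjoint measurement and rough-set decision rules. *European Journal of Operational Research*, 158(2):271–292, 2004.

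[11] C. Greene and D.J. Kleitman. Strong versions of Sperner's theorem. *Journal of Combinatorial Theory, Series A*, 20(1):80–88, 1976.

[12] L. Mattner and B. Roos. Maximal probabilities of convolution powers of discrete uniform distributions. *Statistics & Probability Letters*, 78(17):2992–2996, 2008.

[13] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3:103–128, 2007.
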